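# The Reset Complexity of Learning in Hazardous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns in an irrecoverable environment must sometimes be reset. We determine how many resets it needs in the hazardous setting of Dai [Dai23], where an optimal policy needs none. Consider MDPs with $S$ states, $A$ actions and bias span $H$, run for $T$ steps. For large $S$, $A$ and $T$, the minimax regret with $kSA$ resets is, up to logarithmic factors,
$$(HSA)^{1-\alpha_k}\,T^{\alpha_k},\qquad \alpha_k=\frac{1}{2-2^{1-k}},$$
and it stays there until the budget is nearly $(k+1)SA$. Consequently, $(1+o(1))\,SA\log_2\log_2T$ resets are necessary and sufficient for the optimal regret $\widetilde O(\sqrt{HSAT})$. The algorithm runs in polynomial time and is never told that it has made a mistake. The lower bound needs only two subchains.

## 1 Introduction

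Regret guarantees in average-reward reinforcement learning (RL) usually assume that the agent can undo its own mistakes. A robot often cannot, and during training an operator has to restore it. Dai [Dai23, Section 4.2] models this by adding a reset action to a multichain Markov decision process (MDP), and measures the safety of a learner by its number of resets. In the *hazardous setting* defined there, resets do not raise the optimal gain, so every reset is a cost of ignorance. That work observes numerically that the resets of an optimistic learner level off, and proves no bound on them.

The difficulty is that mistakes are not labeled. A state from which the optimal gain is lost may still pay almost optimally, and it may have a way out that has not yet been seen. The learner has to recognize such states by comparison with an optimal gain that it is still estimating.

We find the whole trade-off between regret and resets. It is a staircase with steps of width $SA$. With $d=HSA$ and any fixed $\eta\in(0,1]$, it reads as follows for large $S$, $A$ and $T$.

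| Reset budget | Minimax regret, up to logarithms |
|---|---|
| at most $(2-\eta)SA$ | $T$ |
| $2SA$ to $(3-\eta)SA$ | $d^{1/3}T^{2/3}$ |
| $3SA$ to $(4-\eta)SA$ | $d^{3/7}T^{4/7}$ |
| $kSA$ to $(k+1-\eta)SA$ | $d^{1-\alpha_k}T^{\alpha_k}$ |
| $SA\lceil\log_2\log_2T\rceil$ or more | $\sqrt{dT}$ |

We define the problem (Section 3), describe the algorithm (Section 4.1) and bound its regret (Theorem 4.3). We then prove a matching lower bound (Theorem 4.4) and deduce the exact leading term of the reset complexity (Corollary 4.5). Lastly, we remove the need to know $H$ (Theorem 5.1).

This work makes two contributions:

- An algorithm that gives each state an optimistic index and resets when the index falls below a bar. Raising the bar any number of times costs at most $SA$ resets in total, and the bar has to be lowered only about $\log_2\log_2T$ times.
- A lower bound showing that almost every state-action pair must be seen to fail once at each of about $\log_2\log_2T$ time scales.

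All proofs are in Appendix A.

## 2 Related works

Reducing resets has been studied empirically by Eysenbach et al. [EGIL18], among others. The closest guarantee is due to Nguyen and Cheng [NC23]. In episodic linear MDPs where the environment triggers the resets, they bound both regret and resets by the square root of the number of episodes. Castellano et al. [CMBM21] assume an observed damage signal and identify all unsafe pairs in finite expected time. Our rule of blocking a pair after one bad outcome is similar to theirs. Without a signal, however, what counts as bad depends on the unknown gain, and blocks must sometimes be lifted.

In communicating MDPs the optimal regret is of order $\sqrt{HSAT}$ [JOA10, ZJ19, BZ24, ZZC26]. These algorithms can treat the reset as an ordinary action, but their regret bounds then limit resets only to order $\sqrt T$. From this literature we borrow span truncation [FPLO18], a loose truncation level for unknown spans [BZ24, ZZC26], and the two-state gadget of [JOA10]. Optimism through exponential utility appears in [OD18]. Our index is an undiscounted, optimistic form of the Gittins index in its retirement formulation [Whi80].

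The exponents $\alpha_k$ and our schedule of time scales come from batched bandits [PRCS16, GHRZ19]. Simchi-Levi and Xu [SX19] found a staircase for bandits with a switching budget. If arms are absorbing states, a switch is a reset, but the steps then have width at most $S$. Our steps of width $SA$ arise from a different mechanism. Qiao et al. [QYMW22] obtain doubly logarithmic numbers of policy switches in episodic MDPs, where resets are free.

## 3 Preliminaries

### 3.1 Hazardous MDPs

An MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions and an initial state $s_0$. Playing a pair $x=(s,a)$ gives a reward in $[0,1]$ with mean $r(x)$, and a next state with law $P_x$. An additional action RESET takes one step, pays zero and leads to $s_0$. We write $s_t,x_t,R_t$ for the state, pair and reward at step $t=0,\dots,T-1$.

**Definition 3.1 (Hazardous class).** For an integer $H\ge1$, an MDP belongs to $\mathcal M(S,A,H)$ if there are $g\in[0,1]$, functions $f,h:\mathcal S\to[0,H]$, a set $G\ni s_0$ and a policy $\pi:G\to\mathcal A$ such that:

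1. The *gap* $\delta(s,a):=g+f(s)-r(s,a)-P_{s,a}f$ is nonnegative for every state and action, including RESET.
2. For $s\in G$, the law $P_{s,\pi(s)}$ is supported on $G$, and $r(s,\pi(s))+P_{s,\pi(s)}h\ge g+h(s)$.

The first condition says that no policy has gain above $g$, even with resets. The second says that $\pi$ attains $g$ without them. Nothing is assumed about diameters, mixing times or the smallest transition probability.

*Remark.* Every MDP satisfying the assumptions of [Dai23, Section 4.2] lies in this class for some $H$. The MDP with resets is communicating, so its optimality equation supplies $g$ and $f$ [Put94]. Take $\pi$ to be a gain-optimal policy without resets, $G$ the states it can reach, and $h$ its bias. If $s_0$ is recurrent under $\pi$, then $h=f$ also works. In that case $H$ need only bound the optimal bias span, which is at most the maximum expected hitting cost [DW19].

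### 3.2 Problem statement

The learner knows $S,A,H,T$ and $s_0$. Its expected regret is
$$\mathrm{Reg}:=Tg-\mathbb E\sum_{t<T}R_t=\mathbb E\sum_{t<T}\delta(x_t)+\mathbb Ef(s_T)-f(s_0).\tag{1}$$
A learner has *budget* $B$ if it resets at most $B$ times on every history. Let $\mathrm{Reg}^*(B)$ be the least worst-case regret over $\mathcal M(S,A,H)$ among such learners.

Throughout, $d:=HSA$, $T\ge\max\{4,d\}$, $\iota:=10\ln T$ and $k^*:=\lceil\log_2\log_2T\rceil$. The symbol $\lesssim$ hides an absolute constant. Note that
$$2^{-k-1}\le\alpha_k-\tfrac12\le2^{-k}.\tag{2}$$

## 4 Main results

### 4.1 The rising bar algorithm

The algorithm keeps a set $D$ of *abandoned* states. A pair is *blocked* if it has ever been observed to lead to a state that is currently in $D$.

Fix an integer cap $C$ with $H\le C\le T$, and let $\Lambda:=\{2^{-i}/(96C):0\le i\le\lceil\log_2T\rceil\}$. Suppose a pair $x$ has been played $N=N(x)$ times, with outcomes $(R_i,s_i')$. For a function $Z$ of the outcome, and for $v:\mathcal S\to\mathbb R$, define
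$$\Psi_\lambda[Z]:=\frac1\lambda\ln\Big(\frac1N\sum_{i=1}^Ne^{\lambda Z_i}\Big),\qquad Q_v(x):=\min_{\lambda\in\Lambda}\Big\{\Psi_\lambda[R+v(s')]+\frac{4\iota}{\lambda N}\Big\}.$$
We set $Q_v(x):=\infty$ if $N=0$, and write $N^+:=\max\{N,1\}$.

For a *target* $\theta\in\{0,1/T,\dots,1\}$, let $(F_\theta v)(s)$ be
$$\max_{a:\ (s,a)\text{ unblocked}}Q_v(s,a)-\theta,$$
rounded up to a multiple of $1/T$ and clipped to $[0,2C]$. We set it to $0$ if $s\in D$ or all actions at $s$ are blocked.

The map $F_\theta$ is monotone and takes values in the finite set $\mathcal V:=\{0,1/T,\dots,2C\}^{\mathcal S}$. Iterating it from the constant $2C$ therefore reaches its greatest fixed point $v_\theta$ within $2CST$ iterations. The function $v_\theta$ is nonincreasing in $\theta$.

**Definition 4.1 (Index).** The index of a state is $U(s):=\max\{\theta:v_\theta(s)>0\}$, with $\max\varnothing=-\infty$.

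Informally, $U(s)$ is the highest reward rate that might be sustainable from $s$. In Algorithm 1, $s$ is the current state and $c_0$ is the absolute constant of Lemma 4.2.

**Algorithm 1 (Rising bar).** Input: a cap $C$ and lengths $m_1,\dots,m_k$.

1. Set the phase $j\leftarrow1$, the bar $b\leftarrow-1$, the margin $\varepsilon\leftarrow0$, and $D\leftarrow\varnothing$.
2. Repeat lines 3–7, which form one *epoch*, until $T$ steps are used.
3. Compute $N$, $Q$, the blocked pairs, all $v_\theta$ and $U$, and freeze them for the epoch. Set $\theta\leftarrow\infty$ and $n,I,V\leftarrow0$.
4. While $U(s)>b$ and $n<m_j$ and $I<1$:
   - If $U(s)<\theta$, set $\theta\leftarrow U(s)$ and $s^\circ\leftarrow s$.
   - Play an unblocked $a$ maximizing $Q_{v_\theta}(s,a)$, and observe $s'$.
   - Add $1$ to $n$, add $1/N^+(s,a)$ to $I$, and add $1+(v_\theta(s')-v_\theta(s))^2$ to $V$. Set $s\leftarrow s'$.
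5. If $U(s)\le b$, add $s$ to $D$, and RESET unless $s=s_0$.
6. Otherwise, if $n=m_j$ and $j<k$, add $s^\circ$ to $D$ and set $b\leftarrow\theta$ and $\varepsilon\leftarrow c_0(\sqrt{\iota V}+CS\iota)/n$.
7. If $s_0\in D$, the phase ends. If $j<k$, set $j\leftarrow j+1$, $b\leftarrow b-2\varepsilon$ and $D\leftarrow\varnothing$. If instead $j=k$, use all remaining steps without resetting.

The algorithm performs a number of arithmetic operations polynomial in $S$, $A$ and $T$. Let $E$ be the number of triples $(s,a,s')$ with $a\in\mathcal A$ and $P_{s,a}(s')>0$.

**Lemma 4.1 (Resets and epochs).** *Algorithm 1 always resets at most $\min\{kSA,\ kS+E\}$ times. It has $O(SA(k+\iota)+T/m_k)$ epochs.*

### 4.2 Regret under a reset budget

The next lemma is the statistical core of the upper bound. Part (b) says that a target cannot stay well above $g$ throughout a long epoch, so line 6 never raises the bar too far. The factor $S$ appears only in lower-order terms.

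**Lemma 4.2 (One epoch).** *There are an absolute constant $c_0\ge1$ and an event of probability at least $1-1/T$ on which every epoch satisfies the following. Let sums range over its $n$ steps in line 4, let $\theta_t$ be the target at step $t$, and put $L:=\sum_t(g-\theta_t)^+$.*

- *(a) $\sum_t\delta(x_t)\lesssim L+\sqrt{H\iota n}+CS\iota$.*
- *(b) If $L=0$, then $\sum_t(\theta_t-g)\le c_0(\sqrt{\iota V}+CS\iota)$.*
- *(c) $\sqrt{\iota V}\lesssim\sqrt{\iota(Hn+CL)}+CS\iota$.*

Phase $j$ thus locates $g$ to within roughly $\sqrt{H/m_j}$, and the next phase loses about that much per step. Balancing the phases gives the upper bound.

**Theorem 4.3 (Upper bound).** *For every $k\ge1$, Algorithm 1 can be tuned to use at most $\min\{kSA,\ kS+E\}$ resets and to have, on all of $\mathcal M(S,A,H)$,*
$$\mathrm{Reg}\lesssim\big(d^{1-\alpha_k}T^{\alpha_k}+dS^2\big)\ln^2T.$$

### 4.3 A matching lower bound

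It may look wasteful to lift all blocks after each phase, since one failure might be expected to reveal that a pair is hazardous. The next theorem shows that the repetition is necessary.

**Theorem 4.4 (Lower bound).** *Let $k\ge1$, $\eta\in(0,1]$ and $\rho:=\eta/(16(k+1))$. Suppose*
$$S\ge\rho^{-2},\qquad A\ge\rho^{-1},\qquad H\ge\max\{4,\log_AS\},\qquad T\ge d^6.$$
*If $B\le(k+1-\eta)SA$, then*
$$\mathrm{Reg}^*(B)\ge\rho^{12}\,d^{1-\alpha_k}T^{\alpha_k}.$$
*The same bound holds for learners whose expected number of resets is at most $(k-\eta)SA$ on every member of the class.*

The hard MDP has a hub with almost $SA$ *doors*. Each door leads at random to one of $k+1$ *rooms*. Deeper rooms are rarer and much slower to leave, and the last is a crash.

By a deadline $\tau_j$, the learner must rule out one hypothesis for each door: that the door never leads beyond room $j-1$, and that the first $j-1$ rooms pay slightly more than the rest. It cannot do so by measuring rewards, because staying in those rooms long enough takes too many tries at the doors. It must therefore see almost every door lead to room $j$ or beyond, and nearly all such visits end in a reset. These failures do not help at the next deadline, since room $j$ is harmless under the next set of hypotheses.

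**Corollary 4.5 (Reset complexity).** *Fix $c\ge3$. Let $B^*$ be the least budget with $\mathrm{Reg}^*(B^*)\le\sqrt{HSAT}\,\ln^cT$. As $T\to\infty$ with $S,A\ge(\log_2\log_2T)^3$, $H\ge\max\{4,\log_AS\}$ and $T\ge d^6$,*
$$B^*=(1+o(1))\,SA\log_2\log_2T.$$
*The same is true if resets are counted in expectation.*

## 5 Additional results

### 5.1 Unknown span

The margin in line 6 is computed from the trajectory. This lets the algorithm adapt to $H$ at the price of one more phase.

**Theorem 5.1.** *There is a tuning of Algorithm 1 that depends only on $S$, $A$ and $T$, uses at most $(k^*+1)SA$ resets, and has $\mathrm{Reg}\lesssim\sqrt{HSAT}\,\ln^2T$ on $\mathcal M(S,A,H)$ whenever $T\ge(HSA)^{10}$.*

### 5.2 Unlimited resets

The argument of [JOA10] adapts to our class and shows where the staircase ends.

**Proposition 5.2.** *If $S,A\ge32$, $H\ge4$ and $T\ge d^6$, then $\mathrm{Reg}^*(\infty)\ge\sqrt{dT}/1000$.*

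## 6 Discussions

Dai [Dai23, Section 4.1] expects the cost of learning a multichain MDP to grow at least linearly with its number of subchains. Our construction shows that this number does not bound the cost from above. Its alternatives have just two subchains, one optimal and one a crash, and their initial state is recurrent under the optimal policy. The resets are forced by states that can be left, but only slowly.

Random transitions are essential. When transitions are deterministic, $E=SA$, and Theorem 4.3 gives the optimal rate with $S(A+k^*)$ resets. Since $E\le S^2A$ always, the same bound shows why Theorem 4.4 needs $S$ to be large relative to $k$.

Our results assume a known horizon, and the lower bound assumes a polynomially long one. We have not determined the frontier for very small state spaces, or within the last $\eta SA$ resets of each step.

## References

- [BZ24] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
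- [CMBM21] A. Castellano, H. Min, J. Bazerque, E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748.
- [Dai23] F. Z. Dai. On reward structures of Markov decision processes. arXiv:2308.14919.
- [DW19] F. Z. Dai, M. R. Walter. Maximum expected hitting cost of a Markov decision process and informativeness of rewards. arXiv:1907.02114.
- [EGIL18] B. Eysenbach, S. Gu, J. Ibarz, S. Levine. Leave no trace: learning to reset for safe and autonomous reinforcement learning. ICLR 2018.
- [FPLO18] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML 2018.
- [GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019.
- [JOA10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR 11, 2010.
- [NC23] H.-A. Nguyen, C.-A. Cheng. Provable reset-free reinforcement learning by no-regret reduction. arXiv:2301.02389.
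- [OD18] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. arXiv:1807.09647.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics 44, 2016.
- [Put94] M. L. Puterman. Markov Decision Processes. Wiley, 1994.
- [QYMW22] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML 2022.
- [SX19] D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- [Whi80] P. Whittle. Multi-armed bandits and the Gittins index. JRSS B 42, 1980.
- [ZJ19] Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS 2019.
- [ZZC26] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## Appendix A: Detailed proofs

### A.1 Proof of Lemma 4.1

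A reset happens at a state $s\ne s_0$, so it directly follows an ordinary pair $x$ that led to $s$. Since $s$ is now in $D$, the pair $x$ is blocked for the rest of the phase. Distinct resets in a phase therefore follow distinct pairs, and there are at most $SA$ of them.

For the second bound, at most $S$ resets per phase are the first of that phase at their state. For any other reset, $s$ was in $D$ at the start of the epoch in which $x$ was played. As $x$ was unblocked, the transition from $x$ to $s$ had not been seen before that epoch. Each of the $E$ transitions is charged in this way at most once in the whole run.

Per phase, line 5 applies at most $SA+1$ times. Line 6 applies at most $S$ times, because $U(s^\circ)>b$ implies $s^\circ\notin D$. At most $T/m_k$ epochs of phase $k$ reach $n=m_k$.

Every other epoch, apart from the last, has $I\ge1$. If it plays each pair $n(x)$ times, then $\sum_x\ln(1+N(x))$ grows by
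$$\sum_x\ln\Big(1+\frac{n(x)}{1+N(x)}\Big)\ge\ln(1+I/2)\ge\ln\tfrac32.$$
That sum never exceeds $SA\ln(1+T)$. ∎

### A.2 Concentration

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be IID with mean $\mu$ and variance $\sigma^2$, and suppose $\lambda|Z_i-\mu|\le1/2$. For $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$:*
$$\Psi_\lambda[Z]\ge\mu-\frac{4\ell}{\lambda N},\qquad\Psi_\lambda[Z]\le\mu+2\lambda\sigma^2+\frac{\ell}{\lambda N}.$$

*Proof.* Let $Y_i:=\lambda(Z_i-\mu)$ and $W:=\frac1N\sum_ie^{Y_i}$, so that $\lambda(\Psi_\lambda[Z]-\mu)=\ln W$.

The function $\exp((1-e^y)/2)$ is concave for $y\le\ln2$, so its mean at $Y_i$ is at most $1$. Markov's inequality for the product over $i$ gives $W\ge1-2\ell/N$ with probability at least $1-e^{-\ell}$. If $4\ell\le N$, this implies $\ln W\ge-4\ell/N$. Otherwise $\ln W\ge-1/2$ suffices.

The function $\exp(e^y-1)$ has nonnegative Taylor coefficients. Its value at $1/2$ is below $2$, so it is at most $1+y+2y^2$ for $|y|\le1/2$. Markov's inequality now gives $\ln W\le W-1\le2\lambda^2\sigma^2+\ell/N$ with the same probability. ∎

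Put $u:=(H+h)\mathbf 1_G$ and $\lambda_0:=1/(48C)$. The successive outcomes of each pair can be drawn in advance as an IID sequence. We apply Lemma A.1 to every pair $x$, every $1\le N\le T$, every $\lambda\in\Lambda$ and every $w=v-f$ with $v\in\mathcal V$:
$$\Psi_\lambda[R+u(s')]\ge r(x)+P_xu-\frac{4\iota}{\lambda N},\tag{3}$$
$$\Psi_{2\lambda}[R+f(s')]\le r(x)+P_xf+4\lambda\operatorname{Var}_x(R+f(s'))+\frac{\iota}{2\lambda N},\tag{4}$$
$$\Psi_{\lambda_0}[w(s')]\le P_xw+2\lambda_0\operatorname{Var}_x(w(s'))+\frac{S\iota}{\lambda_0N}.\tag{5}$$

Write $\mathbb E_t$ for expectation given the history and $x_t$. For martingale differences with $\gamma|\xi_t|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\sum_t\xi_t\le\gamma\sum_t\mathbb E_t\xi_t^2+\iota/\gamma\tag{6}$$
on any fixed interval of steps, with probability at least $1-e^{-\iota}$. We use (6) on all intervals for four sequences specified in A.3, each set to zero outside line 4.

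The *good event* is that all these inequalities hold. We have $SA\le T$, $|\Lambda|\le T$ and $|\mathcal V|\le T^{3S}$. Its failure probability is thus at most $2T^{-7}+T^{2-7S}+4T^{-8}\le1/T$.

### A.3 Proof of Lemma 4.2

Work on the good event and fix an epoch with $n\ge1$. Let $v_t:=v_{\theta_t}$ and $w_t:=v_t-f$, which takes values in $[-C,2C]$. Define
$$\nu_t:=\mathbb E_t\big(f(s_{t+1})-f(s_t)\big)^2,\qquad\omega_t:=\mathbb E_t\big(w_t(s_{t+1})-w_t(s_t)\big)^2,$$
$$X:=\sum_t(1+\nu_t),\qquad\Omega:=\sum_t\omega_t,\qquad Y:=\sum_t\big[(\theta_t-g)^++\delta(x_t)\big].$$

**Drift of $w_t$.** Since $\theta_t\le U(s_t)$, we have $v_t(s_t)>0$. Fix any $\lambda\in\Lambda$. If $N=N(x_t)\ge1$, then
$$\begin{aligned}
&v_t(s_t)+\theta_t-1/T\\
&\quad\triangleright\ v_t\text{ is a fixed point and the action is greedy}\\
&\quad\le\Psi_\lambda[R+f(s')+w_t(s')]+4\iota/(\lambda N)\\
&\quad\triangleright\ \text{Cauchy–Schwarz, then }\Psi_{2\lambda}\le\Psi_{\lambda_0}\text{ as }2\lambda\le\lambda_0\\
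&\quad\le\Psi_{2\lambda}[R+f(s')]+\Psi_{\lambda_0}[w_t(s')]+4\iota/(\lambda N)\\
&\quad\triangleright\ \text{By (4) and (5)}\\
&\quad\le r(x_t)+P_{x_t}f+P_{x_t}w_t+8\lambda(1+\nu_t)+2\lambda_0\omega_t+(5\iota/\lambda+48CS\iota)/N.
\end{aligned}$$
By the definition of the gap, this says
$$P_{x_t}w_t-w_t(s_t)\ge\theta_t-g+\delta(x_t)-2\lambda_0\omega_t-\beta_t,\tag{7}$$
where $\beta_t:=8\lambda(1+\nu_t)+(5\iota/\lambda+48CS\iota)/N^+(x_t)+1/T$. If $N=0$, then (7) still holds, since its left side is at least $-3C$, while $\theta_t-g+\delta(x_t)\le2C$ and $\beta_t\ge48C$.

**Absorbing $\omega_t$.** Let $\varphi(y):=(y+4C)^2/(6C)$. On $[-C,2C]$ its slope lies in $[1,2]$ and its range has length less than $5C$. Hence
$$\begin{aligned}
&\mathbb E_t\varphi(w_t(s_{t+1}))-\varphi(w_t(s_t))\\
&\quad=\varphi'(w_t(s_t))\big(P_{x_t}w_t-w_t(s_t)\big)+\omega_t/(6C)\\
&\quad\triangleright\ \text{By (7) and }4\lambda_0=1/(12C)\\
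&\quad\ge(\theta_t-g)^++\delta(x_t)-2(g-\theta_t)^+-2\beta_t+\omega_t/(12C).
\end{aligned}$$
Targets only decrease within an epoch, so $w_{t+1}\ge w_t$. By telescoping,
$$\sum_t\big[\varphi(w_t(s_{t+1}))-\varphi(w_t(s_t))\big]\le5C.$$
The differences $\xi_t:=\mathbb E_t\varphi(w_t(s_{t+1}))-\varphi(w_t(s_{t+1}))$ have $\mathbb E_t\xi_t^2\le4\omega_t$. By (6) with $\gamma=1/(96C)$, their sum is at most $\Omega/(24C)+96C\iota$. Also $\sum_t1/N^+(x_t)=I\le2$. Altogether,
$$Y+\frac{\Omega}{24C}\le2L+16\lambda X+\frac{20\iota}{\lambda}+O(CS\iota).$$
This holds for all $\lambda\in\Lambda$ at once. Take the largest one with $\lambda\le\sqrt{\iota/X}$, which exists because $X\le2C^2T$. Then
$$Y+\Omega/C\lesssim L+\sqrt{\iota X}+CS\iota.\tag{8}$$

**Size of $X$.** Let $\bar f:=H-f$. Nonnegative gaps give $P_{x_t}\bar f-\bar f(s_t)\ge-1$, and so
$$P_{x_t}(\bar f^2)-\bar f(s_t)^2\ge\nu_t-2H.$$
The differences $P_{x_t}(\bar f^2)-\bar f(s_{t+1})^2$ have conditional variance at most $4H^2\nu_t$. Summing and applying (6) with $\gamma=1/(8H^2)$ gives
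$$\sum_t\nu_t\le2Hn+H^2+\tfrac12\sum_t\nu_t+8H^2\iota.$$
Therefore
$$X\lesssim Hn+H^2\iota.\tag{9}$$

**Comparing $V$ with $X$.** Let $\zeta_t:=(v_t(s_{t+1})-v_t(s_t))^2\le4C^2$. Apply (6) to $\pm(\zeta_t-\mathbb E_t\zeta_t)$ with $\gamma=1/(8C^2)$:
$$\Big|\sum_t\zeta_t-\sum_t\mathbb E_t\zeta_t\Big|\le\tfrac12\sum_t\mathbb E_t\zeta_t+8C^2\iota.$$
Since $v_t=f+w_t$, we have $\mathbb E_t\zeta_t\le2\nu_t+2\omega_t$ and $\nu_t\le2\mathbb E_t\zeta_t+2\omega_t$. Thus
$$V\lesssim X+\Omega+C^2\iota,\qquad X\lesssim V+\Omega+C^2\iota.\tag{10}$$

**Conclusion.** Part (a) follows from (8) and (9).

If $L=0$, then (8) and (10) give $Y+\Omega/C\le c(\sqrt{\iota V}+\sqrt{\iota\Omega}+CS\iota)$ for an absolute constant $c$. As $c\sqrt{\iota\Omega}\le\Omega/C+c^2C\iota$, part (b) follows. The argument never used how the bar is set, so the choice of $c_0$ is not circular.

Finally, (8) gives $\Omega\lesssim CL+X+C^2S\iota$. By (9) and (10), $V\lesssim Hn+CL+C^2S\iota$, which proves (c). ∎

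### A.4 Proof of Theorems 4.3 and 5.1

Work on the good event, and let $\bar g:=\lfloor gT\rfloor/T$.

**Optimism.** Suppose $D\cap G=\varnothing$ at the start of an epoch. The pairs $(s,\pi(s))$ with $s\in G$ lead only to $G$, so they are unblocked. By (3) and Definition 3.1, $Q_u(s,\pi(s))\ge g+u(s)$ on $G$. Since $0\le u\le2C$, this gives $F_{\bar g}u\ge u$. By monotonicity every iterate from $2C$ stays above $u$. Hence $v_{\bar g}\ge u$, and $U\ge\bar g$ on $G$.

**The bar.** We show by induction that every phase starts with $b<\bar g$. This is true of phase 1.

Within a phase the bar only rises. Just after a state enters $D$, the bar is at least that state's index. By optimism, once any state of $G$ has entered $D$, we have $b\ge\bar g$. This requires line 6 to have been executed in that phase. In particular, phase $k$ never ends.

Suppose phase $j<k$ ends. Then $s_0\in D$, so $b\ge\bar g$. Consider the last epoch that executed line 6. All its targets were at least $b$. Either $b\le g$, or $L=0$ and Lemma 4.2(b) gives $b\le g+\varepsilon$. Since $\varepsilon\ge1/T$, the new bar satisfies
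$$g-3\varepsilon\le b-2\varepsilon\le g-\varepsilon<\bar g.$$
This completes the induction.

Let $e_j\le1$ be the largest value of $(g-\theta_t)^+$ in phase $j$, or $0$ if that phase has no steps. Targets exceed the bar, so $e_{j+1}\le3\varepsilon$. Lemma 4.2(c), with $n=m_j$ and $L\le e_jm_j$, yields
$$e_{j+1}\lesssim\sqrt{\frac{\iota(H+Ce_j)}{m_j}}+\frac{CS\iota}{m_j}.\tag{11}$$

Both tunings below have $O(\iota)$ phases and a final length of at least $T/(SA)$. They therefore have $O(SA\iota)$ epochs. Every gap is at most $H+1$, so the resets and the failure of the good event together contribute $O(HSA\iota)$ to (1). By Lemma 4.2(a),
$$\mathrm{Reg}\lesssim SA\iota\cdot\max_j\big(e_jm_j+\sqrt{H\iota m_j}+CS\iota\big),\tag{12}$$
where each $e_j$ is replaced by any deterministic bound valid on the good event.

**Theorem 4.3.** By (2), replacing $k>k^*$ by $k^*$ changes the bound by a factor of at most $2$. So assume $k\le k^*$, and take
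$$C:=H,\qquad z:=(T/d)^{\alpha_k},\qquad a_j:=z^{1-2^{-j}},\qquad m_j:=\lceil H\iota a_j^2\rceil.$$
Then $a_1^2=z$, $a_{j+1}^2=za_j$ and $a_k^2=T/d$. We have $e_1m_1\lesssim H\iota z$, and (11) gives
$$e_{j+1}m_{j+1}\lesssim H\iota\,za_j\Big(\frac1{a_j}+\frac S{a_j^2}\Big)\le H\iota(z+S\sqrt z)\lesssim H\iota(z+S^2).$$
The other two terms in (12) are $O(H\iota(z+S))$. Hence $\mathrm{Reg}\lesssim d\iota^2(z+S^2)$, as claimed.

**Theorem 5.1.** Use $k^*+1$ phases, with $C:=\lfloor T^{1/10}\rfloor$ and $z:=(T/(SA))^{\alpha_{k^*}}$. Define $a_j$ from $z$ as above, and let $m_1:=\lceil z\rceil$ and $m_{j+1}:=\lceil a_j^2\rceil$.

If $T\ge d^{10}$, then $d\le C$ and $C^{9/2}\le z\le2\sqrt{T/(SA)}$. In particular $CS\le\sqrt{m_j}$, so (11) becomes
$$e_{j+1}\lesssim\iota\sqrt{(H+Ce_j)/m_j}.$$
One application gives $e_j\lesssim\iota\sqrt{C/z}\le\iota C^{-7/4}\lesssim1/C$ for all $j\ge2$. A second gives $e_{j+1}\lesssim\iota\sqrt H/a_{j-1}$ for $j\ge2$, so that $e_{j+1}m_{j+1}\lesssim\iota\sqrt H\,z$. The first two phases have $e_jm_j\le\lceil z\rceil$.

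Every term in the maximum of (12) is thus $O(\iota\sqrt H\,z)$, and $\mathrm{Reg}\lesssim\iota^2\sqrt{dT}$. ∎

### A.5 Rooms

Both lower bounds use the following gadget. Let $p:=1/(2H)\le1/8$. A *room* of size $n$ and exit rate $q\le1/4$ has $n$ low states in a row, each paired with a high state.

- At each low state but the last, one action is a *move* to the next low state, with a Bernoulli$(1/2)$ reward.
- All other pairs at low states are *arms*, at least $nA/2$ in total. An arm pays $0$. It rises to the paired high state with probability $p$, *exits* to $s_0$ with probability $q$, and otherwise stays.
- At a high state, every action in $\mathcal A$ pays $1$. It falls to the paired low state with probability $p$, and otherwise stays.

There are no more falls than rises. So the expected number of non-reset steps at high states is at most the expected number of arm pulls.

Let $\Delta\le1/6$ and $g=1/2+\Delta$. To *boost* a room by $\Delta$ at an arm $y$, give its moves Bernoulli$(g)$ rewards and let $y$ rise with probability $p':=pg/(1-g)\le2p$.

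Take $f=0$ at $s_0$ and at low states. At high states, take $f=(1-g)/p\le H$ in a boosted room and $f=H$ in an unboosted one. The gaps with respect to $(g,f)$ are then as follows.

- In a boosted room, arms other than $y$ have gap $2\Delta$, and all other pairs have gap $0$.
- In an unboosted room, every pair has gap $\Delta$.
- RESET has gap at least $1/2$.

Note that $p'-p\le6p\Delta$. Bounding KL divergence by $\chi^2$ divergence, the KL divergence from the unboosted to the boosted outcome is at most
$$5\Delta^2\ \text{ for a move},\qquad 2(p'-p)^2/p\le36\Delta^2/H\ \text{ for a pull of }y.\tag{13}$$

In every MDP below, $f(s_0)=0$, so by (1) the regret is at least the expected sum of gaps. We always take $h=f$.

### A.6 Proof of Proposition 5.2

Take a single room with $n=\lfloor S/2\rfloor$ and $q=0$, whose first low state is $s_0$. A spare state, if there is one, is absorbing, pays $0$ and is never reached. This MDP is in the class with $g=1/2$. Its boosts are in the class too, with the policy that moves to $y$ and pulls it.

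Suppose a learner has regret at most $\Gamma:=\sqrt{dT}/1000$ on all of them. In the unboosted MDP it resets at most $2\Gamma$ times in expectation. Its expected number of moves and resets is then at most $3S\Gamma\le T/d$. Hence it pulls arms at least $0.49T$ times in expectation. Some arm $y$ is pulled at most $5T/(SA)\le0.01T$ times in expectation.

Boost at $y$ by $\Delta:=\sqrt{d/T}/100$. By the chain rule and (13), the KL divergence between the two laws of the history is at most $185\Delta^2T/d$. By Pinsker's inequality, their total variation distance is below $0.1$. In the boosted MDP, the other arms are therefore pulled at least $0.38T$ times in expectation. The regret is at least $0.76\Delta T>\Gamma$, a contradiction. ∎

### A.7 Proof of Theorem 4.4

Write $\alpha=\alpha_k$ and $\Gamma:=\rho^{12}d^{1-\alpha}T^\alpha$, and note that $\rho\le1/32$. If $T/d<\rho^{-5\cdot2^k}$, then (2) gives $\Gamma\le\rho^7\sqrt{dT}$, and Proposition 5.2 applies. So assume $T/d\ge\rho^{-5\cdot2^k}$. Suppose a learner with budget $B\le(k+1-\eta)SA$ has regret at most $\Gamma$ on the whole class.

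**Time scales.** Let $z:=(\rho^5T/d)^\alpha$, and define
$$\tau_j:=d\,z^{2-2^{1-j}}\quad(0\le j\le k),\qquad\Delta_j:=\rho^5\sqrt{d/\tau_{j-1}}\quad(1\le j\le k).$$
Let $\tau_{k+1}:=T$ and $\Delta_{k+1}:=1/2$. Then, for $1\le j\le k+1$,
$$\tau_{j-1}\le\rho^5\tau_j,\qquad S^2A\le\tau_1/d,\qquad\Delta_j\tau_j\ge\rho^5dz\ge\Gamma/\rho^2.\tag{14}$$
For the first claim, $\tau_k=\rho^5T$, and $\tau_j/\tau_{j-1}\ge(\rho^5T/d)^{1/(2^k-1)}\ge\rho^{-5}$ when $j\le k$. For the second, $\tau_1/d=z\ge(\rho d)^{5/2}\ge S^2A$. For the third, $\Delta_j\tau_j=\rho^5dz$ when $j\le k$, and $T/2\ge\rho^5\tau_1$.

**The reference MDP $M_0$.** Rooms $1,\dots,k$ have size $n:=\lceil\rho^2S\rceil$ and exit rates $q_j:=\rho SA/\tau_j$. Room $k+1$ is one absorbing state with reward $0$. The rooms use $2kn+1\le\rho S$ states.

The remaining states form the *hub*, an $A$-ary tree rooted at $s_0$ and filled level by level. Its depth is at most $1+\log_AS\le2H$. Its edges are moves, and all other pairs in the hub are *doors*. There are at least $(1-\rho)S(A-1)\ge(1-2\rho)SA$ doors.

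Moves and doors in the hub pay Bernoulli$(1/2)$ rewards. A door leads to the first state of an independently drawn room $J$, where
$$\mathbb P(J\ge i)=\rho^{i-1},\qquad1\le i\le k+1.$$
The MDP $M_0$ is not in the class, but the learner obeys its budget there too.

**The alternatives.** For $1\le j\le k+1$ and each door $x$, we define an intermediate MDP $M_j$ and an alternative $M_{j,x}$.

- For $2\le j\le k$, obtain $M_j$ by boosting rooms $1,\dots,j-1$ by $\Delta_j$ at a common arm position $y_j$, chosen below. Give all pairs in the hub Bernoulli$(1/2+\Delta_j)$ rewards. Obtain $M_{j,x}$ from $M_j$ by letting door $x$ lead to room $\min\{J,j-1\}$. Here $g=1/2+\Delta_j$, and $f=0$ on the hub.
- For $j=k+1$, do the same with no boost, so that $M_{k+1}=M_0$ and $g=1/2$.
- For $j=1$, let $M_1:=M_0$ and $g=1/2+\Delta_1$. Let $\ell$ be the depth of $x$. In $M_{1,x}$, door $x$ pays $g+\ell\Delta_1/(\ell+1)$. It returns to $s_0$ with probability $1/(\ell+1)$, and otherwise stays. Put $f=i\Delta_1$ at depth $i$ on the path to $x$, and $f=0$ elsewhere in the hub.

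On the rooms, $f$ is as in A.5, and $f=0$ in room $k+1$. All gaps are nonnegative. Consider the policy that goes to $x$ and plays it, and that in a room moves to $y_j$ and pulls it (any fixed arm if $j=k+1$). It meets only pairs with gap $0$. Hence $M_{j,x}\in\mathcal M(S,A,H)$.

Call rooms $j,\dots,k+1$ *deep*. In $M_{j,x}$, every step taken from a deep room has gap at least $\Delta_j$.

**Little time is spent outside the deep rooms.** Fix $j$. From here on, counts refer to the first $\lfloor\tau_j\rfloor$ steps, and $\mathbb E$ refers to $M_0$. Let $Z_i$ count the door plays with $J\ge i$, so that $\mathbb EZ_{i+1}=\rho\,\mathbb EZ_i$.

Every visit to a deep room, except possibly the last, ends in a reset or an exit. Deep rooms have exit rates at most $q_j$. Thus $\mathbb EZ_j\le1+B+q_j\tau_j\le SA/\rho$, and
$$\mathbb EZ_i\le\rho^{i-j-1}SA\qquad(i\le j).$$
The expected number of exits from room $i$ is $q_i$ times the expected number of pulls there, and it is at most $\mathbb EZ_i$. By (14),
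$$\mathbb E[\text{pulls in rooms }1,\dots,j-1]\le\sum_{1\le i<j}\rho^{i-j-2}\tau_i\le2\rho^{-3}\tau_{j-1}.\tag{15}$$
At most $S$ moves and doors are played between consecutive resets or exits, and there are at most $Z_1$ exits. So
$$\mathbb E[\text{moves, doors and resets}]\le S(1+B+\mathbb EZ_1)+B\le3S^2A\rho^{-j}.\tag{16}$$
By (14) and $d\ge4\rho^{-3}$, the right side of (16) is at most $3\tau_j/(\rho d)\le\rho^2\tau_j$.

Adding the steps at high states, the expected time outside the deep rooms is at most $4\rho^{-3}\tau_{j-1}+\rho^2\tau_j\le5\rho^2\tau_j$. By Markov's inequality, that time exceeds $\tau_j/2$ with probability at most $10\rho^2\le\rho$. Hence
$$\mathbb P_{M_0}(\text{at least }\tau_j/3\text{ steps are taken from deep rooms})\ge1-\rho.\tag{17}$$

**The boost cannot be detected.** Let $2\le j\le k$. There are at least $\rho^2SA/2$ arm positions. Choose $y_j$ to be the one with the fewest expected pulls in rooms $1,\dots,j-1$. For the laws of the first $\lfloor\tau_j\rfloor$ steps,
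$$\begin{aligned}
&\mathrm{KL}(\mathbb P_{M_0}\,\|\,\mathbb P_{M_j})\\
&\quad\triangleright\ \text{Chain rule with (13), (15) and (16); a door counts as a move}\\
&\quad\le\frac{36\Delta_j^2}{H}\cdot\frac{4\rho^{-5}\tau_{j-1}}{SA}+15\Delta_j^2S^2A\rho^{-j}\\
&\quad\triangleright\ \text{By (14), }S^2A\rho^{-j}\le\rho^{-2}\tau_{j-1}/d\\
&\quad\le145\rho^{-5}\Delta_j^2\tau_{j-1}/d=145\rho^5\le2\rho^2.
\end{aligned}$$
The total variation distance is therefore at most $\rho$. For $j=1$ and $j=k+1$ it is zero.

**Almost every door must fail.** Let $\mathcal F$ be the event that door $x$ has not led to a deep room, and yet at least $\tau_j/3$ steps are taken from deep rooms. The regret bound and (14) give
$$\mathbb P_{M_{j,x}}(\mathcal F)\le\frac{3\Gamma}{\Delta_j\tau_j}\le3\rho^2\le\rho.$$
Every history in $\mathcal F$ is at least as likely in $M_{j,x}$ as in $M_j$, because the change to $x$ does not lower the probability of any outcome outside the deep rooms. Hence
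$$\mathbb P_{M_0}(\mathcal F)\le\mathbb P_{M_j}(\mathcal F)+\rho\le2\rho.$$
Together with (17), this shows that in $M_0$ each door has led to a deep room by the deadline with probability at least $1-3\rho$. Summing over doors,
$$\mathbb EZ_j\ge(1-3\rho)(1-2\rho)SA.$$

**Counting resets.** The expected number of entries into room $j$ itself is at least $(1-\rho)\mathbb EZ_j\ge(1-6\rho)SA$. By the deadline, at most $\rho SA$ of these visits end in an exit, in expectation, and at most one is unfinished. So the expected number of resets made from room $j$ is at least $(1-8\rho)SA$.

Resets from different rooms are distinct. Summing over $j$, the expected number of resets in $M_0$ is at least
$$(k+1)(1-8\rho)SA=(k+1-\eta/2)SA>B,$$
a contradiction.

**Budgets in expectation.** Replace $J$ by $\min\{J,k\}$. Then $M_0$ is in the class with $g=1/2$, so the expected number of resets there is at most $B:=(k-\eta)SA$. The argument above used the budget only through this expectation. Applying it to $j=1,\dots,k$ gives at least $k(1-8\rho)SA>B$ expected resets, again a contradiction. ∎

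### A.8 Proof of Corollary 4.5

Theorem 4.3 with $k=k^*$ gives regret $O(\sqrt{dT}\ln^2T)$, by (2) and $T\ge d^6$. Hence $B^*\le k^*SA$ for large $T$.

Conversely, take $\eta=1$ and $k=\lfloor\log_2\log_2T-2\log_2\log_2\log_2T\rfloor$. The conditions of Theorem 4.4 hold for large $T$. Consider a learner with at most $(k-1)SA$ resets, surely or in expectation. By (2) and $T/d\ge T^{5/6}$, its worst-case regret is at least
$$\rho^{12}\sqrt{dT}\,(T/d)^{2^{-k-1}}\ge\rho^{12}\sqrt{dT}\cdot2^{\frac5{12}(\log_2\log_2T)^2}.$$
Since $1/\rho=O(\log\log T)$, this eventually exceeds $\sqrt{dT}\ln^cT$. Thus $B^*>(k-1)SA=(1-o(1))\,SA\log_2\log_2T$. ∎
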